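\documentclass[9pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{A Globally Convergent Set-Membership Filter for Lipschitz Nonlinear Systems up to the Distance to Undetectability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers discrete-time nonlinear systems with bounded noises whose two-point state dependent coefficient (SDC) matrices lie in a known norm ball. Suppose that every constant complex matrix in the ball defines a detectable pair. It is proved that a recursive ellipsoidal filter then contains the true state at all times, is nondivergent for noises and initial errors of any size, and converges exponentially when the noises vanish. The filter uses one constant gain matrix, fixed memory, and a fixed number of model evaluations per step. Thus every Lipschitz constant below the distance to undetectability is admissible. The condition is necessary for two coupled copies of the system, whatever estimator is used. For $b$ uncertainty blocks, a scaled version of the condition is sufficient, and it is necessary for $2b$ copies with time-varying coupling. For an unstructured ball of bounded norm whose squared radius is at least $\delta$ below the squared distance, $O(\delta^{-5})$ evaluations per step suffice in every dimension. The asymptotic noise gain is then $\exp(O(1/\delta))$, and the order of this exponent cannot be improved.
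\end{abstract}

\section{Introduction}
When noises are described only by bounds, a state estimator should return a set that is certain to contain the state. Ellipsoidal estimators of this kind go back to \cite{Schweppe,Bertsekas}, and their design by the S-procedure and semi-definite programs (SDPs) to \cite{ElGhaoui}. Set-membership filters (SMFs) for nonlinear systems usually linearize the model and treat the remainder as additional noise \cite{Shamma,Scholte,Calafiore}. The convergence theory in \cite{Shamma} requires small initial sets and small noises. Divergence does occur in practice: several set-based observers fail on a stiff Van der Pol oscillator in the comparison \cite{Holzinger}.

The state dependent coefficient (SDC) parameterization replaces linearization by an exact pseudo-linear form \cite{Cimen}. Bhattacharjee and Subbarao \cite{BS} introduced it into set-membership filtering. Their filter combines norm bounds on the SDC matrices, the S-procedure, and a correction that is linear in the innovation. They sketch a local convergence argument for linear outputs under a rank condition on the SDC matrices, and leave the analysis with control inputs open. A recent SDC moving-horizon estimator \cite{Kamaldar} has bounded error provided that its arrival-cost errors and iterates stay bounded. The question behind these works is whether a linear-algebraic test on the SDC matrices can guarantee a \emph{globally} convergent filter of fixed cost.

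A closely related question has been studied for a linear system perturbed by a Lipschitz nonlinearity \cite{Thau}. Rajamani and Cho \cite{Rajamani} proposed the distance to unobservability as a bound on the admissible Lipschitz constant, and Aboky, Sallet, and Vivalda \cite{Aboky} pointed out that their results do not settle the design problem. The standard global designs rest on linear matrix inequalities (LMIs) with a positive definite Lyapunov matrix \cite{Acikmese,Zemouche}. Moving-horizon estimators cover general detectable systems, but their guarantees use global solutions of nonconvex programs \cite{Schiller} or an already available stable observer \cite{Suboptimal}. The Newton observer of \cite{Moraal} is local.

This paper gives such a test and a filter to go with it. The contributions are as follows.
\begin{enumerate}
\item For globally Lipschitz systems, with nonlinear outputs and known inputs allowed, a frequency test on each circle $|z|=r\geq1$ yields a globally convergent SMF of fixed cost (Theorem~\ref{th:global}). In LMI form, the test imposes \emph{no sign condition} on the Lyapunov matrix.
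\item If the SDC matrices range over a norm ball, it suffices that each constant complex matrix in the ball be detectable. This is also necessary for two coupled copies of the system. For $b$ blocks, a scaled test is sufficient, and it is necessary for $2b$ copies with time-varying coupling (Theorem~\ref{th:exact}).
\item For an unstructured ball of bounded norm, the number of model evaluations is polynomial in the inverse margin and independent of the dimension. The logarithm of the noise gain has the optimal worst-case order (Theorem~\ref{th:cost}).
\item The admissible Lipschitz constant can exceed that of the positive definite LMI by any factor. On an example in this gap, deterministic estimators that never revisit the model at past times need exponentially many evaluations in the dimension (Proposition~\ref{pr:onepass}).
\end{enumerate}

Several ingredients are borrowed. The correction is a constant-gain form of the iterated Kalman smoother \cite{Bell}. For linear systems, $H_\infty$ smoothing is known to be feasible under weaker conditions than $H_\infty$ filtering \cite{Nagpal}. Without outputs, the second contribution reduces to known facts on the complex stability radius \cite{Hinrichsen} and the lossless S-procedure \cite{Megretski}, and the converse below adapts their arguments. Indefinite Lyapunov matrices also appear in dominance theory \cite{Forni}. The main new step is Theorem~\ref{th:window}, which joins the tests on different circles into one inequality on a window ending at the present time. Its proof uses weights of Carleman type and the IMS localization device from spectral theory \cite{Simon}.

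Section~\ref{sec:prelim} formulates the problem and the test. Section~\ref{sec:main} constructs the filter and proves its convergence. Section~\ref{sec:prop} treats necessity and cost. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\subsubsection*{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|e\|_U^2=e^*Ue$, and $a_+=\max\{a,0\}$. Stacking is denoted by $\col(\cdot)$. For $P>0$, $\cE(c,P)=\{x:\|x-c\|_{P^{-1}}\leq1\}$. A real quadratic form is identified with its symmetric matrix and is extended to complex vectors as a Hermitian form.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
Consider the system
\begin{equation}\label{eq:sys}
x_{k+1}=f_k(x_k)+w_k,\qquad y_k=h_k(x_k)+v_k,
\end{equation}
where $k\geq0$, $x_k\in\RR^n$, and $y_k\in\RR^p$. Known inputs, including those acting through a state dependent matrix, are absorbed in the index $k$. Write
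\[
F_k=\col(f_k,h_k),\quad d_k=\col(w_k,v_k),\quad J=\col(I_n,0_{p\times n}).
\]
A \emph{two-point SDC parameterization} is a representation
\begin{equation}\label{eq:sdc}
F_k(x)-F_k(x')=G_k(x,x')(x-x').
\end{equation}
For a $C^1$ model one may take $G_k(x,x')=\int_0^1DF_k(x'+t(x-x'))\,dt$. The parameterization in \cite{BS} is the case $x'=0$.

\begin{assumption}\label{as:env}
There is a known compact set $\cS\subset\RR^{(n+p)\times n}$, called the \emph{envelope}, such that \eqref{eq:sdc} holds with $G_k(x,x')\in\cS$ for all $k$ and all $x,x'\in\RR^n$.
\end{assumption}
\begin{assumption}\label{as:noise}
$x_0\in\cE(\hat x_0,P_0)$ and $\|d_k\|\leq\nu$ for all $k$, where $\hat x_0$, $P_0>0$, and $\nu$ are known.
\end{assumption}

Fix $\Lambda\geq1$ with $\|G\|\leq\Lambda$ for all $G\in\cS$. A number $z\in\CC$ is an \emph{unobservable eigenvalue} of $G=\col(A,H)$ if $Ge=zJe$ for some $e\neq0$. The matrix $G$ is \emph{detectable} if it has no such eigenvalue with $|z|\geq1$.

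\begin{remark}
A rank condition on the one-point matrices alone cannot ensure convergence. Take $f(x)=\col(g(x_2),x_2)$ and $y=x_1$, where $g$ is smooth, $1/2\leq g(s)/s\leq2$ for $s\neq0$, and $g$ is constant on some interval. The two-step observability matrix of \cite{BS} is $\operatorname{diag}(1,g(x_2)/x_2)$, which is uniformly nonsingular. Yet all equilibria $\col(g(s),s)$ with $s$ in that interval have the same output. This is the reason for using \eqref{eq:sdc}.
\end{remark}

\subsection{A Pointwise Test on the Envelope}
\begin{definition}
A \emph{multiplier} is a real quadratic form $\Omega(e,s)$ on $\RR^n\times\RR^{n+p}$ that is strictly concave in $s$ and satisfies $\Omega(e,Ge)\geq0$ for all $e\in\RR^n$ and $G\in\cS$. The envelope \emph{passes the test at radius $r>0$} if some multiplier satisfies
\begin{equation}\label{eq:test}
\Omega(e,zJe)<0\quad\text{for all }e\in\CC^n\setminus\{0\},\ |z|=r.
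\end{equation}
The multiplier may depend on $r$.
\end{definition}

Completing the square writes each multiplier as
\begin{equation}\label{eq:square}
\Omega(e,s)=\|e\|_U^2-\|s-Se\|_V^2,\qquad V>0.
\end{equation}
Here $e\tp Ue=\max_s\Omega(e,s)\geq0$. Convex combinations of multipliers are multipliers, and the last formula shows that they preserve an upper bound on $\|U\|$. The multiplier
\[
\Omega_\Lambda(e,s)=\Lambda^2\|e\|^2-\|s\|^2
\]
satisfies \eqref{eq:test} for every $r>\Lambda$.

\begin{remark}\label{rem:lmi}
By the Kalman--Yakubovich--Popov lemma \cite{Rantzer}, \eqref{eq:test} holds if and only if some symmetric $Y$ satisfies
\begin{equation}\label{eq:lmi}
\Omega(e,rJu)+u\tp Yu-e\tp Ye<0
\end{equation}
for all real $(e,u)\neq0$. The matrix $Y$ may be indefinite. The test covers every quadratically convergent Luenberger design on $\cS$. Indeed, suppose $\|[I,-L_0]Ge\|_Y\leq\lambda\|e\|_Y$ on $\cS$, with $Y>0$ and $\lambda<1$. For small $\epsilon>0$, the multiplier $\lambda^2\|e\|_Y^2-\|[I,-L_0]s\|_Y^2+\epsilon\Omega_\Lambda$ then satisfies \eqref{eq:test} for all $r\geq1$.
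\end{remark}

\begin{definition}
Let $0<\rho_0<1<R$ and $0<\mu\leq M$. An \emph{admissible path} with these constants is a family of multipliers $\Omega^t$, $t\in[\ln\rho_0,\ln R]$, such that $\Omega^{\ln R}=\Omega_\Lambda$ and
\begin{gather}
\Omega^t(e,zJe)\leq-\mu\|e\|^2\quad\text{for }e\in\CC^n,\ |z|=\exp t,\label{eq:margin}\\
\|\Omega^t\|\leq M,\quad\|U^t\|\leq M,\quad\|\Omega^t-\Omega^{t'}\|\leq M|t-t'|,\label{eq:M}
\end{gather}
where $U^t$ is associated with $\Omega^t$ by \eqref{eq:square}.
\end{definition}

\begin{proposition}\label{pr:path}
Let $\rho\in(0,1]$. If $\cS$ passes the test at every $r\geq\rho$, there is an admissible path with $\rho_0<\rho$. It consists of convex combinations of $\Omega_\Lambda$ and finitely many of the multipliers used in the test.
\end{proposition}
\begin{IEEEproof}
For a fixed multiplier, the set of radii satisfying \eqref{eq:test} is open, by compactness of the unit sphere. Hence the given multipliers serve all $r\geq\rho_0$ for some $\rho_0\in(0,\rho)$. Put $R=2\Lambda$. Cover $[\ln\rho_0,\ln\Lambda]$ by finitely many open intervals that avoid $\ln R$ and are each served by one multiplier. Add the interval $(\ln\Lambda,\infty)$, served by $\Omega_\Lambda$. Combining these multipliers by a smooth partition of unity gives a smooth path that ends at $\Omega_\Lambda$ and satisfies \eqref{eq:test} at $r=\exp t$. Compactness supplies $\mu$ and $M$.
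\end{IEEEproof}

\subsection{Filtering Objectives}
At each time $k$, the filter must return an ellipsoid $\cE(\hat x_k,P_k)$ containing $x_k$. Its size should be bounded by a multiple of $\nu$ after an exponentially decaying transient. Its center should converge to the state when the actual noises vanish, even if the bound $\nu$ is positive. Neither $P_0$ nor $\nu$ is assumed small. The memory and the work per step must not depend on $k$, $P_0$, or $\nu$.

\section{Main Results}\label{sec:main}
The test at radius $r$ controls error sequences that are weighted by $r^{-j}$ and vanish at both ends. A radius below one makes old errors negligible, but it gives no control at the present end of the window. A radius above $\Lambda$ controls the present end, but it magnifies old errors. The construction therefore uses a small radius over most of the window and raises it slowly near the present.

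Fix an admissible path and an integer $N_0\geq1$, and define
\begin{equation}\label{eq:N}
\begin{gathered}
\ell=\big\lceil R\sqrt{120M/\mu}\,\big\rceil,\qquad N_1=\ell+\lceil\ell^2\ln(R/\rho_0)\rceil,\\
N=N_0+N_1.
\end{gathered}
\end{equation}
Note that $N_1$ does not depend on $N_0$.

\begin{theorem}\label{th:window}
For any admissible path, there are convex combinations $\Omega_0,\dots,\Omega_{N-1}$ of its multipliers and positive weights $\omega_0=1,\omega_1,\dots,\omega_N$ with the following properties. The ratios $r_j=\omega_j/\omega_{j+1}$ lie in $[\rho_0,R]$ and equal $\rho_0$ for $j<N_0$. For $e_0=0$ and all $e_1,\dots,e_N\in\RR^n$,
\begin{equation}\label{eq:window}
\sum_{j=0}^{N-1}\omega_j^2\,\Omega_j(e_j,Je_{j+1})\leq-\frac\mu2\sum_{j=1}^N\omega_j^2\|e_j\|^2.
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: weights and multipliers.} For $a\in\mathbb Z$, put
\[
t(a)=\min\{\ln R,\ \ln\rho_0+(a-N_0-\ell)_+/\ell^2\}.
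\]
For $j\geq0$, define a sequence $\chi_j$ by
\[
\chi_j(a)=\sqrt{2/\ell}\,\sin\frac{\pi(a-j)}{\ell}\quad\text{for }j<a<j+\ell,
\]
and $\chi_j(a)=0$ otherwise. In the space of square-summable sequences, $\|\chi_j\|=1$ and $\langle\chi_j,\chi_{j+1}\rangle=\cos(\pi/\ell)$. Thus $\|\chi_{j+1}-\chi_j\|\leq\pi/\ell$. Define
\begin{align*}
r_j&=\Big(\sum_a\exp(2t(a))\,\chi_{j+1}(a)^2\Big)^{1/2},\\
\tilde\chi_j(a)&=\exp(t(a))\,\chi_{j+1}(a)/r_j,\\
\omega_{j+1}&=\omega_j/r_j,\qquad\Omega_j=\sum_a\chi_j(a)^2\,\Omega^{t(a)}.
\end{align*}
The assertions about $r_j$ follow from the definition of $t(a)$. Also, $\|\tilde\chi_j\|=1$ and $\Omega_N=\Omega_\Lambda$.

Both $\chi_j$ and $\tilde\chi_j$ are supported in $j<a\leq j+\ell$, where $0\leq t(a)-t(j)\leq1/\ell$. On this range $|t(a)-\ln r_j|\leq1/\ell$, so $|\exp(t(a))/r_j-1|\leq2/\ell$. Consequently,
\begin{equation}\label{eq:close}
\|\tilde\chi_j-\chi_j\|\leq(2+\pi)/\ell\leq6/\ell.
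\end{equation}

\emph{Step 2: localization.} By \eqref{eq:margin} and Parseval's identity, every finitely supported sequence $(u_j)_{j\in\mathbb Z}$ satisfies
\[
\sum_j\Omega^t\big(u_j,\exp(t)Ju_{j+1}\big)\leq-\mu\sum_j\|u_j\|^2.
\]
Set $e_{N+1}=0$. For fixed $a$, apply this inequality with $t=t(a)$, with $u_j=\omega_j\chi_j(a)e_j$ for $1\leq j\leq N$, and with $u_j=0$ otherwise. Then $\exp(t(a))u_{j+1}=\omega_j\tilde\chi_j(a)e_{j+1}$ for $0\leq j\leq N$. Summing over $a$ gives
\begin{equation}\label{eq:local}
\sum_{j=0}^N\omega_j^2\,\tilde\Omega_j(e_j,Je_{j+1})\leq-\mu\sum_{j=1}^N\omega_j^2\|e_j\|^2,
\end{equation}
where $\tilde\Omega_j(e,s)=\sum_a\Omega^{t(a)}(\chi_j(a)e,\tilde\chi_j(a)s)$.

\emph{Step 3: the localization error.} Fix $j$ and abbreviate $\chi=\chi_j(a)$ and $\tilde\chi=\tilde\chi_j(a)$. In terms of the blocks of $\Omega^t$,
\begin{multline*}
(\tilde\Omega_j-\Omega_j)(e,s)=\sum_a2\chi(\tilde\chi-\chi)\,e\tp\Omega^{t(a)}_{12}s\\
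+\sum_a(\tilde\chi^2-\chi^2)\,s\tp\Omega^{t(a)}_{22}s.
\end{multline*}
Both sequences have unit norm, so
\[
\sum_a2\chi(\tilde\chi-\chi)=-\|\tilde\chi_j-\chi_j\|^2,\qquad\sum_a(\tilde\chi^2-\chi^2)=0.
\]
If $\Omega^{t(a)}$ is replaced by $\Omega^{t(j)}$, the expression therefore has magnitude at most $36M\|e\|\|s\|/\ell^2$. The replacement changes each matrix by at most $M/\ell$. By \eqref{eq:close} and the Cauchy--Schwarz inequality, $\sum_a|2\chi(\tilde\chi-\chi)|$ and $\sum_a|\tilde\chi^2-\chi^2|$ are each at most $12/\ell$. Hence
\begin{align*}
|(\tilde\Omega_j-\Omega_j)(e,s)|&\leq\frac M{\ell^2}\big(48\|e\|\|s\|+12\|s\|^2\big)\\
&\leq\frac M{\ell^2}\big(24\|e\|^2+36\|s\|^2\big).
\end{align*}
Since $\omega_j\leq R\omega_{j+1}$, replacing $\tilde\Omega_j$ by $\Omega_j$ changes the left side of \eqref{eq:local} by at most
\[
\frac{60MR^2}{\ell^2}\sum_{j=1}^N\omega_j^2\|e_j\|^2\leq\frac\mu2\sum_{j=1}^N\omega_j^2\|e_j\|^2.
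\]
After this replacement, the term with $j=N$ is $\omega_N^2\Omega_\Lambda(e_N,0)\geq0$. Dropping it proves \eqref{eq:window}.
\end{IEEEproof}

The filter gain is now obtained by linear least squares. Let $U_j,V_j,S_j$ be associated with $\Omega_j$ by \eqref{eq:square}. By \eqref{eq:M}, $U_j\leq MI$ and $V_j\leq MI$. For $e=\col(e_1,\dots,e_N)$, always with $e_0=0$, define matrices $T$ and $W$ by
\[
(Te)_j=Je_{j+1}-S_je_j,\qquad W=\operatorname{diag}(\omega_j^2V_j),
\]
where $0\leq j<N$. Then \eqref{eq:window} reads
\begin{equation}\label{eq:coercive}
\|Te\|_W^2\geq[e]^2+\frac\mu2\sum_{j=1}^N\omega_j^2\|e_j\|^2,
\end{equation}
where $[e]^2=\sum_{j<N}\omega_j^2\|e_j\|_{U_j}^2$. In particular, $T\tp WT>0$. Let $\bar P$ be the last $n\times n$ diagonal block of $(T\tp WT)^{-1}$. By \eqref{eq:coercive},
\begin{equation}\label{eq:Pbar}
\|\bar P\|\leq2/(\mu\omega_N^2).
\end{equation}
The gain and the number of corrections are
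\begin{equation}\label{eq:LK}
\begin{aligned}
L&=(T\tp WT)^{-1}T\tp W,\\
K&=1+\Big\lceil\frac{6M}\mu\ln\big(N^{3/2}(\Lambda/\rho_0)^N\big)\Big\rceil.
\end{aligned}
\end{equation}
All these quantities are computed off-line. Algorithm~\ref{alg} states the filter, with $\sigma_k=\|P_k\|^{1/2}$. The centers $\hat x_k$ do not depend on $P_0$ or $\nu$.

\begin{algorithm}
\caption{Windowed SDC Set-Membership Filter}\label{alg}
\begin{algorithmic}[1]
\State (Initialization) For $0<k<N$, set $\hat x_k=f_{k-1}(\hat x_{k-1})$ and $P_k=(\Lambda\sigma_{k-1}+\nu)^2I$. For each $k\geq N$, perform Steps 2--4.
\State (Prediction) Set $c_0=\hat x_{k-N}$ and $c_{j+1}=f_{k-N+j}(c_j)$ for $0\leq j<N$. Let $c=\col(c_1,\dots,c_N)$.
\State (Correction) Keeping $c_0$ fixed, repeat $K$ times: compute
\[
\xi_j=F_{k-N+j}(c_j)-\col(c_{j+1},y_{k-N+j}),\quad0\leq j<N,
\]
and replace $c$ by $c+L\xi$, where $\xi=\col(\xi_0,\dots,\xi_{N-1})$.
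\State (Output) Set $\hat x_k=c_N$ and $P_k=\beta_k^2\bar P$, where
\[
\beta_k=\frac{7M^{3/2}}\mu\Big(\Lambda\sigma_{k-N}+\nu\big(\textstyle\sum_{j<N}\omega_j^2\big)^{1/2}\Big).
\]
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:step}
Let Assumption~\ref{as:env} hold, and let Algorithm~\ref{alg} be built from an admissible path. For every $k\geq N$,
\begin{equation}\label{eq:step}
\|x_k-\hat x_k\|_{\bar P^{-1}}\leq7M^{3/2}D/\mu,
\end{equation}
where
\[
D=\Lambda\|x_{k-N}-\hat x_{k-N}\|+\Big(\sum_{j<N}\omega_j^2\|d_{k-N+j}\|^2\Big)^{1/2}.
\]
\end{theorem}
\begin{IEEEproof}
Shift time so that $k=N$. To treat the error in $c_0$ as a noise, put
\[
x_0^\circ=c_0,\qquad d_0^\circ=d_0+F_0(x_0)-F_0(c_0),
\]
and $x_j^\circ=x_j$, $d_j^\circ=d_j$ for $j\geq1$. Then
\[
\col(x_{j+1}^\circ,y_j)=F_j(x_j^\circ)+d_j^\circ,\qquad\sum_{j<N}\omega_j^2\|d_j^\circ\|^2\leq D^2.
\]
Let $e_j=x_j^\circ-c_j$, so that $e_0=0$. Define the remainders
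\[
\eta_j=F_j(x_j^\circ)-F_j(c_j)-S_je_j.
\]
Since $\Omega_j$ is a multiplier, Assumption~\ref{as:env} gives $\|\eta_j\|_{V_j}\leq\|e_j\|_{U_j}$. Thus $\|\eta\|_W\leq[e]$.

Substitution shows that $\xi=Te-\eta-d^\circ$. As $LT=I$, one correction replaces $e$ by $e^+=L(\eta+d^\circ)$. The matrix $TL$ is an orthogonal projection for the $W$ inner product. Therefore
\begin{equation}\label{eq:sweep}
\|Te^+\|_W\leq[e]+\sqrt M\,D.
\end{equation}
From \eqref{eq:coercive} and $U_j\leq MI$, we have $\|Te\|_W^2\geq(1+\mu/(2M))[e]^2$. Since $(1+s)^{-1/2}\leq1-s/3$ on $[0,1/2]$,
\begin{equation}\label{eq:theta}
[e]\leq\theta\|Te\|_W,\qquad\theta=1-\mu/(6M).
\end{equation}

Let $e^i$ denote the error after $i$ corrections. The prediction satisfies $\|e^0_{j+1}\|\leq\Lambda\|e^0_j\|+\|d_j^\circ\|$, and $\omega_{j+1}\leq\omega_j/\rho_0$. By induction, $\omega_j\|e_j^0\|\leq j(\Lambda/\rho_0)^jD$. Hence
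\[
[e^0]\leq\sqrt M\,N^{3/2}(\Lambda/\rho_0)^ND.
\]
Combining \eqref{eq:sweep}, \eqref{eq:theta}, and the choice of $K$ gives
\[
\|Te^K\|_W\leq\theta^{K-1}[e^0]+\frac{\sqrt M\,D}{1-\theta}\leq\sqrt M\,D\Big(1+\frac{6M}\mu\Big).
\]
This is at most $7M^{3/2}D/\mu$ because $\mu\leq M$. Finally, the Schur complement gives $\|e_N\|_{\bar P^{-1}}\leq\|Te\|_W$ for every $e$, which proves \eqref{eq:step}.
\end{IEEEproof}

\begin{theorem}\label{th:global}
Let Assumptions~\ref{as:env} and \ref{as:noise} hold. Suppose that $\cS$ passes the test at every $r\geq\rho$, where $\rho\in(0,1]$. Then there are a design of Algorithm~\ref{alg} and constants $C>0$ and $\lambda\in(0,\rho)$, all depending only on $\cS$ and $\rho$, such that for every $k\geq0$,
\begin{gather}
x_k\in\cE(\hat x_k,P_k),\qquad\sigma_k\leq C(\lambda^k\sigma_0+\nu),\label{eq:size}\\
\|x_k-\hat x_k\|\leq C\lambda^k\|x_0-\hat x_0\|+C\sum_{j<k}\lambda^{k-j}\|d_j\|.\label{eq:iss}
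\end{gather}
Each step uses at most $N(K+1)$ model evaluations, $K$ multiplications by $L$, and data from the last $N$ steps only.
\end{theorem}
\begin{IEEEproof}
Take the path from Proposition~\ref{pr:path}. Containment for $k<N$ follows from the Lipschitz bound $\Lambda$. For $k\geq N$, it follows by induction from Theorem~\ref{th:step}, since containment at time $k-N$ gives $\|x_{k-N}-\hat x_{k-N}\|\leq\sigma_{k-N}$.

Theorem~\ref{th:window} gives $\omega_0/\omega_N\leq\rho_0^{N_0}R^{N_1}$ and $\omega_j/\omega_N\leq R^{N_1}$ for all $j\leq N$. Put
\[
\Gamma=10(M/\mu)^{3/2}R^{N_1},\qquad\alpha=\Gamma\Lambda\rho_0^{N_0}.
\]
By \eqref{eq:Pbar} and \eqref{eq:step}, for $k\geq N$,
\begin{equation}\label{eq:rec}
\begin{aligned}
\sigma_k&\leq\alpha\sigma_{k-N}+\Gamma\sqrt N\,\nu,\\
\|x_k-\hat x_k\|&\leq\alpha\|x_{k-N}-\hat x_{k-N}\|+\Gamma\sum_{j=k-N}^{k-1}\|d_j\|.
\end{aligned}
\end{equation}
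Choose $\lambda\in(\rho_0,\rho)$. Neither $\Gamma$ nor $N_1$ depends on $N_0$, so $\alpha\leq\lambda^N$ for large $N_0$. Iterating \eqref{eq:rec} down to the first $N$ steps, where the Lipschitz bound applies, proves \eqref{eq:size} and \eqref{eq:iss}. The operation count is read from the algorithm.
\end{IEEEproof}

\section{Theoretical Properties of the Filter}\label{sec:prop}
\subsection{Exactness for Norm-Bounded SDC Matrices}
Consider an envelope with $b$ real norm-bounded blocks,
\begin{equation}\label{eq:struct}
\cS=\Big\{S+\sum_{i=1}^bB_i\Delta_iC_i:\ \|\Delta_i\|\leq1\Big\}.
\end{equation}
This form includes norm balls and entrywise interval bounds. The envelope $\cS^{(m)}$ of \emph{$m$ coupled copies} acts on states $X\in\RR^{n\times m}$, measured in the Frobenius norm $\|\cdot\|_F$. It consists of the maps
\[
X\mapsto SX+\sum_iB_i\,\Delta_i(C_iX),
\]
where each $\Delta_i$ is a linear map of norm at most one between the corresponding matrix spaces. Thus $\cS^{(1)}=\cS$.

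For $r>0$, let $Z_r$ be the compact set of complex triples $(z,e,q)$, with $q=\col(q_1,\dots,q_b)$, such that
\[
|z|=r,\quad zJe=Se+\sum_iB_iq_i,\quad\|e\|^2+\|q\|^2=1.
\]
Define $\Psi:Z_r\to\RR^b$ by $\Psi_i=\|q_i\|^2-\|C_ie\|^2$.

\begin{theorem}\label{th:exact}
For the envelope \eqref{eq:struct} and $\rho\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] For each $r\geq\rho$, there are $\tau_1,\dots,\tau_b>0$ with $\sum_i\tau_i\Psi_i>0$ on $Z_r$.
\item[(b)] The conclusions of Theorem~\ref{th:global} hold for every envelope $\cS^{(m)}$, with $N,K,C,\lambda$ independent of $m$.
\item[(c)] Each noise-free linear time-varying system with matrices in $\cS^{(2b)}$ has an estimator whose error is $o(\rho^k)$ for every initial state.
\end{enumerate}
If $b=1$, it suffices to consider time-invariant systems in (c), and the conditions are also equivalent to the following one.
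\begin{enumerate}
\item[(d)] No matrix $S+B_1\Delta C_1$, with $\Delta$ complex and $\|\Delta\|\leq1$, has an unobservable eigenvalue of modulus at least $\rho$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a)$\Rightarrow$(b). Fix $r\geq\rho$. For sufficiently large $\kappa>0$,
\begin{equation}\label{eq:finsler}
\sum_i\tau_i\big(\|q_i\|^2-\|C_ie\|^2\big)+\kappa\Big\|zJe-Se-\sum_iB_iq_i\Big\|^2>0
\end{equation}
whenever $|z|=r$ and $(e,q)\neq0$. Otherwise, normalized counterexamples with $\kappa\to\infty$ would accumulate at a point of $Z_r$ violating (a). Define
\begin{multline*}
\Omega(e,s)=\sum_i\tau_i\|C_ie\|^2\\
-\min_q\Big\{\sum_i\tau_i\|q_i\|^2+\kappa\Big\|s-Se-\sum_iB_iq_i\Big\|^2\Big\}.
\end{multline*}
For both real and complex vectors, this is \eqref{eq:square} with $V=(\kappa^{-1}I+\sum_i\tau_i^{-1}B_iB_i\tp)^{-1}$. Inequality \eqref{eq:finsler} gives \eqref{eq:test}. The choice $q_i=\Delta_iC_ie$ shows that $\Omega$ is a multiplier for $\cS$. Likewise, the choice $\Delta_i(C_iX)$ shows that the sum of $\Omega$ over $m$ columns is a multiplier for $\cS^{(m)}$.

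The same holds for $\Omega_\Lambda$ if $\Lambda=\max\{1,\|S\|+\sum_i\|B_i\|\|C_i\|\}$. Summing the path of Proposition~\ref{pr:path} over columns therefore gives an admissible path for every $\cS^{(m)}$, with unchanged constants. The proof of Theorem~\ref{th:global} now gives (b).

(b)$\Rightarrow$(c). This follows from \eqref{eq:iss}, since $\lambda<\rho$ and the centers do not depend on $P_0$.

(c)$\Rightarrow$(a). Suppose that (a) fails at some $r\geq\rho$. The convex hull of $\Psi(Z_r)$ is then nonempty and compact, and it meets the nonpositive orthant. If it did not, strict separation would give nonnegative $\tau_i$ as in (a), and a small perturbation would make them positive.

From a nonpositive point of the hull, move in the direction $-(1,\dots,1)$ to the last point of the hull. This point lies in a supporting hyperplane. By Carath\'eodory's theorem, it is a convex combination of the images of $b$ triples $(z^l,e^l,q^l)\in Z_r$, with weights $\pi_l\geq0$.

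Let $E\in\RR^{n\times2b}$ have the column pairs $\sqrt{\pi_l}\,[\operatorname{Re}e^l,\operatorname{Im}e^l]$, and form $Q_i$ from the $q_i^l$ in the same way. Let $\Theta$ be block diagonal with blocks
\[
\begin{bmatrix}\operatorname{Re}z^l&\operatorname{Im}z^l\\-\operatorname{Im}z^l&\operatorname{Re}z^l\end{bmatrix}.
\]
Then $\Theta/r$ is orthogonal, and
\[
JE\Theta=SE+\sum_iB_iQ_i,\qquad\|Q_i\|_F\leq\|C_iE\|_F.
\]
If $E=0$, all $Q_i$ would vanish, contrary to the normalization. So $E\neq0$.

The inequalities persist after right multiplication by $\Theta^k$. Hence there are linear maps $\Delta_{i,k}$, of rank and norm at most one, sending $C_iE\Theta^k$ to $Q_i\Theta^k$. The resulting system has the solution $X_k=E\Theta^k$, whose output is zero and whose norm is $r^k\|E\|_F$. An estimator cannot distinguish it from the zero solution, so the two errors cannot both be $o(\rho^k)$. Thus (c) fails.

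Finally, let $b=1$. Then (a) fails exactly when some $(z,e,q)\in Z_r$, with $r\geq\rho$, has $\|q\|\leq\|C_1e\|$. This means that $e\neq0$ and $q=\Delta C_1e$ for a complex contraction $\Delta$, which is the failure of (d). Acting on real and imaginary parts, $\Delta$ defines a constant member of $\cS^{(2)}$ with the zero-output solution constructed above.
\end{IEEEproof}

\begin{remark}\label{rem:real}
As with the complex stability radius, necessity is asserted for coupled copies and is not claimed for every single real envelope. However, if $b=1$ and (d) fails at a real $z$, one copy suffices. The real or the imaginary part of $(e,q)$ is then a nonzero real solution with $\|q\|\leq\|C_1e\|$, so $\Delta$ can be taken real.
\end{remark}

\begin{corollary}\label{co:lip}
Let $f_k(x)=Ax+\phi_k(x)$ and $h_k(x)=Hx$, where every $\phi_k$ is globally $\gamma$-Lipschitz, and let Assumption~\ref{as:noise} hold. Algorithm~\ref{alg} can be designed to satisfy \eqref{eq:size} and \eqref{eq:iss} with $\lambda<1$ whenever
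\begin{equation}\label{eq:dist}
\gamma<\inf\{\|(zI-A)e\|:\ |z|\geq1,\ He=0,\ \|e\|=1\},
\end{equation}
where $z$ and $e$ are complex. The same conclusion holds for $\dot x=Ax+\phi(t,x)$, $y=Hx$, sampled with any sufficiently small period, if $\phi$ is continuous and globally $\gamma$-Lipschitz in $x$ and
\[
\gamma<\gamma_c=\inf\{\|(sI-A)e\|:\operatorname{Re}s\geq0,\ He=0,\ \|e\|=1\}.
\]
In that case, a model evaluation is an evaluation of the flow over one period.
\end{corollary}
\begin{IEEEproof}
With $S=\col(A,H)$, $B_1=J$, and $C_1=\gamma I$, condition \eqref{eq:dist} is (d) for $\rho=1$.

For the sampled system with period $T_s$, Gronwall's inequality shows that the flow minus $(I+T_sA)x$ has Lipschitz constant at most $T_s\gamma+O(T_s^2)$. If $|z|\geq1$, then $s=(z-1)/T_s$ satisfies $\operatorname{Re}s\geq-T_s|s|^2/2$. Let $He=0$ and $\|e\|=1$. If $|s|\geq\|A\|+\gamma+1$, then $\|(sI-A)e\|\geq\gamma+1$. Otherwise $s$ is within $O(T_s)$ of the closed right half-plane, and $\|(sI-A)e\|\geq\gamma_c-O(T_s)$. Multiplying by $T_s$ proves \eqref{eq:dist} for the sampled system when $T_s$ is small.
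\end{IEEEproof}

\subsection{Cost and Noise Gain}
For the unstructured ball $\cS=\{S+\Delta:\|\Delta\|\leq\gamma\}$, the relevant quantity is the distance to undetectability (cf.\ \cite{Eising}),
\[
\gamma_*=\min\{\|(zJ-S)e\|:\ |z|\geq1,\ e\in\CC^n,\ \|e\|=1\}.
\]
In this case the design is explicit and needs no SDP.

\begin{theorem}\label{th:cost}
Let Assumptions~\ref{as:env} and \ref{as:noise} hold for this ball. Suppose that $\Lambda\geq\max\{1,\|S\|+\gamma\}$ and $\gamma_*^2-\gamma^2\geq\delta$, where $\delta\in(0,1]$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} can be designed with $N=O(\delta^{-2})$ and $O(\delta^{-5})$ model evaluations per step so that its ellipsoids contain the state, \eqref{eq:rec} holds with $\alpha\leq1/2$, and
\[
\limsup_{k\to\infty}\sigma_k\leq\exp(O(1/\delta))\,\nu.
\]
The implied constants depend only on $\Lambda$.
\item[(ii)] For each $n\geq3$, there is a linear single-output system satisfying the hypotheses with $\gamma=0$, $\Lambda=\sqrt2$, and $\delta=1/n$ on which every causal deterministic estimator has
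\[
\limsup_{k\to\infty}\|x_k-\hat x_k\|\geq2^{(1/\delta-3)/4}\,\nu
\]
for some admissible noise sequence.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Put $\mu=\delta/2$ and $\rho_0=1-\mu/(4\Lambda)$. Since $\gamma_*\leq2\Lambda$, every unit vector $e$ and every $|z|\geq\rho_0$ satisfy
\[
\|(zJ-S)e\|^2\geq\gamma_*^2-2\gamma_*(1-\rho_0)\geq\gamma^2+\mu.
\]
So the multiplier $\Omega'(e,s)=\gamma^2\|e\|^2-\|s-Se\|^2$ satisfies \eqref{eq:margin} for all $t\geq\ln\rho_0$. The multiplier $\Omega_\Lambda$ does so for $t\geq\ln(2\Lambda)$. Use $\Omega'$ up to $t=\ln(2\Lambda)$, and then interpolate linearly to $\Omega_\Lambda$ at $\ln R=1+\ln(2\Lambda)$. As $\|\Omega'\|\leq2\Lambda^2$ and $\|\Omega_\Lambda\|\leq\Lambda^2$, this path is admissible with $M=3\Lambda^2$.

By \eqref{eq:N}, $N_1=O(1/\delta)$, and hence $\ln\Gamma=O(1/\delta)$. Choose
\[
N_0=\lceil\ln(2\Gamma\Lambda)/(1-\rho_0)\rceil=O(\delta^{-2}).
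\]
Then $\alpha\leq1/2$, and \eqref{eq:LK} gives $K=O(\delta^{-3})$. By \eqref{eq:rec}, $\limsup\sigma_k\leq2\Gamma\sqrt N\,\nu$.

(ii) Let $u_1,\dots,u_n$ be the standard basis and $a_i=\sqrt{1+i/n}$. Set $Au_i=a_iu_{i+1}$ for $i<n$, $Au_n=0$, and $H=a_nu_n\tp$. Then $S=\col(A,H)$ has norm $\sqrt2$. For any $z$ and any vector $e$ with entries $e_i$,
\[
\|(zJ-S)e\|^2=|ze_1|^2+\sum_{i<n}|ze_{i+1}-a_ie_i|^2+a_n^2|e_n|^2.
\]
Using $2a_i|z||e_i||e_{i+1}|\leq|z|^2|e_i|^2+a_i^2|e_{i+1}|^2$, this is at least
\[
a_1^2|e_1|^2+\sum_{i\geq2}(a_i^2-a_{i-1}^2)|e_i|^2\geq\|e\|^2/n.
\]
Hence $\gamma_*^2\geq1/n$.

Start at $x_0=0$ with $v_k=0$. Apply $w_k=\pm\nu u_1$ at multiples of $n+1$, and $w_k=0$ otherwise. The state is zero at each pulse time $k_0$, and the sign of that pulse does not affect the outputs up to time $k_0+n-1$. At that time the state is $\pm\nu a_1\cdots a_{n-2}u_{n-1}$. Choosing the signs successively forces an error of at least $\nu a_1\cdots a_{n-2}$ after every pulse. Since $1+s\geq2^s$ on $[0,1]$, the product $a_1\cdots a_{n-2}$ is at least $2^{(n-1)(n-2)/(4n)}\geq2^{(n-3)/4}$.
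\end{IEEEproof}

\section{Examples}\label{sec:ex}
Both examples are analytical.

\subsection{The Van der Pol Oscillator}
The discretized oscillator in \cite{BS} has the form $f(x)=\col(x_1+T_sx_2,g(x))$, $y=x_1$, where $g$ is a polynomial and $T_s>0$. Suppose, as in \cite{BS}, that the state stays in a known compact set. Compose $g$ with the Euclidean projection onto a ball containing that set. This leaves the true trajectories unchanged and makes $g$ globally $\gamma$-Lipschitz for some $\gamma$.

The envelope has one block, which affects only the second row. If $Ge=zJe$, the output row gives $e_1=0$, and the first row then gives $e_2=0$. So condition (d) holds for every $\gamma$ and every $\rho\in(0,1]$. The filter can be designed for any prescribed exponential rate, with no restriction on the initial estimation error.

\subsection{The Gap to Existing Filter Structures}
Let $x=\col(\psi,\zeta)\in\RR^m\times\RR^m$ and $a>0$. Consider
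\begin{equation}\label{eq:ex}
f_k(x)=\col(a\zeta,0)+\phi_k(x),\qquad y=\psi,
\end{equation}
where each $\phi_k$ is an arbitrary $\gamma$-Lipschitz map. The infimum in \eqref{eq:dist} equals $\sqrt{1+a^2}$ and is attained at $z=1$. By Corollary~\ref{co:lip} and Remark~\ref{rem:real}, all systems \eqref{eq:ex} have convergent estimators if and only if
\[
\gamma<\sqrt{1+a^2}.
\]
In this range, Algorithm~\ref{alg} needs a number of evaluations that is independent of $m$.

In contrast, \eqref{eq:lmi} at $r=1$ has no solution with $Y\geq0$ when $\gamma\geq1$. To see this, take $e=\col(0,\zeta)\neq0$ and $u_\pm=\col(a\zeta,\pm\gamma\zeta)$. Each $Ju_\pm$ equals $Ge$ for some $G\in\cS$, so \eqref{eq:lmi} requires $u_\pm\tp Yu_\pm<e\tp Ye$. But the average of the two left sides is at least $\gamma^2e\tp Ye$. The gap between $1$ and $\sqrt{1+a^2}$ is unbounded in $a$.

The return to past times in Algorithm~\ref{alg} is also essential. Call a deterministic estimator \emph{single-pass with budget $n_q$} if it learns about $\phi_k$ only through values and derivatives at no more than $n_q$ points, all chosen before $y_{k+1}$ arrives. Its memory and arithmetic are unrestricted. Luenberger observers and the extended and unscented Kalman filters have this form.

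\begin{proposition}\label{pr:onepass}
If $n_q+1<\gamma^m$, then for every single-pass estimator with budget $n_q$ there is a noise-free system \eqref{eq:ex} with $\|x_0\|\leq1$ on which the error grows exponentially.
\end{proposition}
\begin{IEEEproof}
Choose $\vartheta>1/\gamma$ with $(n_q+1)\vartheta^m<1$, and put $s_k=(\gamma\vartheta)^k$. We construct points $\zeta_k$ with $\|\zeta_k\|\leq s_k$, and supply the outputs $y_0=0$ and $y_k=a\zeta_{k-1}$.

Given $\zeta_0,\dots,\zeta_{k-1}$, run the estimator until just before $y_{k+1}$ arrives, answering all queries as if every $\phi_j$ were zero. Consider the closed balls of radius $\vartheta s_k$ about the $\zeta$-components of $\hat x_k$ and of the queries to $\phi_k$. Their total volume is less than that of the ball of radius $s_k$ about the origin. Choose $\zeta_k$ in that ball and outside all of the smaller ones.

Now define
\[
\phi_k(\psi,\zeta)=\col\Big(0,\ \Big(1-\frac{\|\zeta-\zeta_k\|}{\vartheta s_k}\Big)_+\zeta_{k+1}\Big).
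\]
This map is $\gamma$-Lipschitz and vanishes near every query to $\phi_k$, so all the answers were correct. The sequence $x_k=\col(y_k,\zeta_k)$ is a trajectory of \eqref{eq:ex}, and $\|x_k-\hat x_k\|>\vartheta(\gamma\vartheta)^k$.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
For two-point SDC matrices in a norm ball, detectability of each constant complex matrix in the ball has been shown to yield a globally convergent set-membership filter of fixed cost. For two coupled copies, no estimator covers a larger ball. The filter reaches this limit by correcting a window of past states with weights whose growth rate changes slowly along the window.

The ellipsoids are not claimed to have minimum trace, and the constants have not been optimized. For a fixed window and a finite list of generating multipliers, \eqref{eq:window} is an LMI in the weighted multiplier coefficients, so an SDP can be used to search for shorter designs. The least possible number of evaluations as the margin tends to zero remains open.

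\begin{thebibliography}{99}
\bibitem{Schweppe} F. C. Schweppe, ``Recursive state estimation: Unknown but bounded errors and system inputs,'' \emph{IEEE Trans. Autom. Control}, vol. 13, 1968.
\bibitem{Bertsekas} D. P. Bertsekas and I. B. Rhodes, ``Recursive state estimation for a set-membership description of uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 16, 1971.
\bibitem{ElGhaoui} L. El Ghaoui and G. Calafiore, ``Robust filtering for discrete-time systems with bounded noise and parametric uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{Shamma} J. S. Shamma and K.-Y. Tu, ``Approximate set-valued observers for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.
\bibitem{Scholte} E. Scholte and M. E. Campbell, ``A nonlinear set-membership filter for on-line applications,'' \emph{Int. J. Robust Nonlinear Control}, vol. 13, 2003.
\bibitem{Calafiore} G. Calafiore, ``Reliable localization using set-valued nonlinear filters,'' \emph{IEEE Trans. Syst., Man, Cybern. A}, vol. 35, 2005.
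\bibitem{Holzinger} N. Holzinger and M. Althoff, ``A comparison of set-based observers for nonlinear systems,'' arXiv:2602.03646, 2026.
\bibitem{Cimen} T. \c{C}imen, ``Survey of state-dependent Riccati equation in nonlinear optimal feedback control synthesis,'' \emph{J. Guid. Control Dyn.}, vol. 35, 2012.
\bibitem{BS} D. Bhattacharjee and K. Subbarao, ``Set-membership filter for discrete-time nonlinear systems using state dependent coefficient parameterization,'' arXiv:2001.06562, 2020.
\bibitem{Kamaldar} M. Kamaldar, ``Nonlinear moving-horizon estimation using state- and control-dependent models,'' arXiv:2604.00309, 2026.
\bibitem{Thau} F. E. Thau, ``Observing the state of non-linear dynamic systems,'' \emph{Int. J. Control}, vol. 17, 1973.
\bibitem{Rajamani} R. Rajamani and Y. M. Cho, ``Existence and design of observers for nonlinear systems: Relation to distance to unobservability,'' \emph{Int. J. Control}, vol. 69, 1998.
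\bibitem{Aboky} C. Aboky, G. Sallet, and J.-C. Vivalda, ``Observers for Lipschitz non-linear systems,'' \emph{Int. J. Control}, vol. 75, 2002.
\bibitem{Acikmese} B. A\c{c}\i kme\c{s}e and M. Corless, ``Observers for systems with nonlinearities satisfying incremental quadratic constraints,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{Zemouche} A. Zemouche and M. Boutayeb, ``On LMI conditions to design observers for Lipschitz nonlinear systems,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{Schiller} J. D. Schiller, S. Muntwiler, J. K\"ohler, M. N. Zeilinger, and M. A. M\"uller, ``A Lyapunov function for robust stability of moving horizon estimation,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{Suboptimal} J. D. Schiller and M. A. M\"uller, ``Suboptimal nonlinear moving horizon estimation,'' arXiv:2108.13750, 2021.
\bibitem{Moraal} P. E. Moraal and J. W. Grizzle, ``Observer design for nonlinear systems with discrete-time measurements,'' \emph{IEEE Trans. Autom. Control}, vol. 40, 1995.
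\bibitem{Bell} B. M. Bell, ``The iterated Kalman smoother as a Gauss--Newton method,'' \emph{SIAM J. Optim.}, vol. 4, 1994.
\bibitem{Nagpal} K. M. Nagpal and P. P. Khargonekar, ``Filtering and smoothing in an $H^\infty$ setting,'' \emph{IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{Hinrichsen} D. Hinrichsen and A. J. Pritchard, \emph{Mathematical Systems Theory I}. Springer, 2005.
\bibitem{Megretski} A. Megretski and S. Treil, ``Power distribution inequalities in optimization and robustness of uncertain systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 3, 1993.
\bibitem{Forni} F. Forni and R. Sepulchre, ``Differential dissipativity theory for dominance analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{Simon} H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon, \emph{Schr\"odinger Operators}. Springer, 1987, ch. 3.
\bibitem{Rantzer} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Syst. Control Lett.}, vol. 28, 1996.
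\bibitem{Eising} R. Eising, ``Between controllable and uncontrollable,'' \emph{Syst. Control Lett.}, vol. 4, 1984.
\end{thebibliography}

\end{document}
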